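# Peaks, Outliers and the Price of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lower confidence bounds for the number of peaks of a regression function. The bounds must hold for every function and every sample size under one of two weak assumptions: the errors have conditional median zero, or they have conditional mean zero and a known bound on the conditional variance. Methods with such guarantees have been less sensitive than methods calibrated for Gaussian noise. We show that almost all of this loss can be avoided.

Consider standard Gaussian noise and $K$ well separated rectangular peaks of height $h$ and width $w\le n^{2/3}/\lceil\log n\rceil$. A single procedure, the alarm method, finds the exact modality as soon as $h\sqrt{w-1}$ exceeds $\sqrt{2\log(n/w)}+\sqrt{2\log K}$ by a fixed factor. In the median case $w$ must also exceed a constant which does not depend on $n$. With $w$ in place of $w-1$ this is the threshold for errors known to be Gaussian. In the variance case a matching lower bound, for $K\to\infty$, shows that the missing observation cannot be recovered. Local rules with the same guarantee need a height which is a power of $n$ when $w$ is fixed. A second method treats arbitrary error distributions when the errors are independent and the baseline and the possible positions of the peaks are known.

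Section 1 states the problem and Section 2 describes the alarm method. The lower bounds are in Section 3 and the second method is in Section 4. Section 5 concludes and Section 6 contains the proofs.

## 1 Introduction

### 1.1 Honest bounds for the modality

We observe

$$y_i=f_i+\varepsilon_i,\qquad f_i=f(i/n),\qquad i=1,\dots,n. \tag{1}$$

An interval of indices *contains a peak* if it contains $i<j<i'$ with $f_j>\max(f_i,f_{i'})$. The modality $k(f)$ is the largest $k$ for which there are indices $i_0<j_1<i_1<\dots<j_k<i_k$ with $f_{j_l}>\max(f_{i_{l-1}},f_{i_l})$ for all $l$. If $k$ disjoint intervals each contain a peak then $k(f)\ge k$. Troughs are treated by changing the sign of the data.

Arbitrarily small peaks can never be excluded, so only lower bounds for $k(f)$ are possible (Donoho, 1988). We call $\hat k$ *honest* for a class of errors if

$$\mathbf P(\hat k\le k(f))\ge 1-\alpha$$

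for every $f$ and every error sequence in the class. The level $\alpha\in(0,1)$ is fixed. We use two classes, in which $\mathcal F_i$ is generated by $y_1,\dots,y_i$.

**(M)** $\mathbf P(\varepsilon_i>0\mid\mathcal F_{i-1})\le\frac12$ and $\mathbf P(\varepsilon_i<0\mid\mathcal F_{i-1})\le\frac12$.

**(V)** $\mathbf E(\varepsilon_i\mid\mathcal F_{i-1})=0$ and $\mathbf E(\varepsilon_i^2\mid\mathcal F_{i-1})\le v^2$, where $v\ge1$ is given.

In both classes the error distribution may have heavy tails, may change with $i$ and may depend on the past. A shift which can be predicted from the past is not allowed as noise.

### 1.2 Test beds

Put $L=\lceil\log n\rceil$ and $U=n^{2/3}/L$. We measure sensitivity on test beds with independent $N(0,1)$ errors and

$$f=g+\sum_{l=1}^K h_l\mathbf 1_{B_l},\qquad h_l>0. \tag{2}$$

The following conditions are part of (2).

- The background $g$ is a fixed Lipschitz function. It has $k_0\ge0$ strict local maxima in $(0,1)$ and no other peaks, that is $k(g)\le k_0$ for all $n$.
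- The *box* $B_l$ is an interval of $w_l\le U$ indices on which $g$ is monotone.
- The *padded box* $B_l^+$ is $B_l$ extended by $w_lL^2$ indices on each side. The padded boxes are disjoint and lie in $\{1,\dots,n\}$. On the scale of $[0,1]$ they keep a fixed distance from the $k_0$ maxima of $g$.

The number, positions, widths and heights of the boxes may depend on $n$. We write

$$\Theta(w,K)=\sqrt{2\log(n/w)}+\sqrt{2\log K}.$$

### 1.3 Robustness and sensitivity

Davies and Kovac (1999) compare three procedures on test beds of this kind.

- Their run method needs only errors with median zero. It misses peaks narrower than about $\log_2n$ observations.
- The taut string in a tube of radius $C/\sqrt n$ needs only a finite variance. It misses peaks with $hw=o(\sqrt n)$.
- Their wavelet criterion finds peaks of height of order $\sqrt{\log n}$. It is calibrated for Gaussian noise and reports outliers as peaks.

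They remark that statistics alone cannot separate a low power peak from outliers. We determine how far this is true.

The alarm method is honest for (V). On the test beds (2) it estimates $k(f)$ consistently if every box satisfies

$$h\sqrt{w-1}\ge(1+\delta)\,\Theta(w,K) \tag{3}$$

for some fixed $\delta>0$. It is not given $g$, $K$ or the boxes. For $v>1$ and growing $K$ the threshold is sharp. If the errors are known to be Gaussian, the sharp threshold has $w$ in place of $w-1$. In this sense, replacing Gaussian noise by arbitrary martingale differences of bounded variance costs exactly one observation per peak.

Thus a single large observation cannot be told from an outlier, even at height $n^{1/2-\delta}$. Two adjacent observations of height of order $\sqrt{\log n}$ can be. An honest rule which judges each short stretch of data on its own needs height $n^{1/4-o(1)}$ for the same pair.

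A second version of the method is honest for (M). It is consistent under the same condition (3), provided the widths exceed a constant depending only on $\alpha$ and $\delta$. This removes the minimum width $\log_2n$ of the run method. It also removes the factor $\pi/2$ which scans based on signs lose for wide peaks.

Section 4 shows that the phenomenon is not confined to Gaussian test beds. There the errors are independent, and the baseline and the possible positions of the boxes are known. For any error distribution, honest recovery reduces to two easier problems: finding the boxes when the distribution is known, and confirming them by sign tests when their positions are known.

### 1.4 Previous work

The Gaussian threshold for one peak goes back to Dümbgen and Spokoiny (2001) and Arias-Castro, Donoho and Huo (2005). Thresholds of the form $\Theta$ for exact recovery in Gaussian sequences are given by Butucea, Ndaoud, Stepanova and Tsybakov (2018). Schwartzman, Gavrilov and Adler (2011) treat peak detection in stationary Gaussian noise.

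Distribution-free procedures can match the Gaussian threshold if the errors have an invariance property. Rohde (2008) and Walther and Perry (2022) use symmetry. Arias-Castro, Castro, Tánczos and Wang (2018) use exchangeability. Neither property holds in (M) or (V).

Under an assumption on the median alone, the run method was followed by the multiscale sign methods of Dümbgen and Johns (2004), Dümbgen and Kovac (2009), Jula Vanegas, Behr and Munk (2022) and Fryzlewicz (2024). In all of these the signs must pay for the search over positions. Proposition 3.2 describes what this costs.

Our procedures are built from known parts.

- Selecting a hypothesis with some observations and testing it with others is the data splitting of Cox (1975) and Wasserman and Roeder (2009).
- Lowering the level only after an unsuccessful test is a device of online multiple testing (Tian and Ramdas, 2021).
- The bets rest on Ville (1939). Those for (V) are a variant of Catoni (2012) and Wang and Ramdas (2023).
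- Section 4 uses the inequality of Finner (1992) and the intersection-union principle (Berger, 1982). Requiring agreement between subsamples is in the spirit of Meinshausen and Bühlmann (2010).

The contribution of this paper lies in the thresholds. A fixed split of the data does not give them when $K$ is a power of $n$, because some boxes then fail on any small reserved part. The split must be chosen by the data, as in Section 2, or all the data must be used for the test, as in Section 4.

## 2 The alarm method

### 2.1 Claims and bets

For an interval $I$ and a level $a$, the *high claim* $(I,a)$ states that $f_i>a$ for some $i\in I$. The *low claim* $(I,a)$ states that $f_i<a$ for some $i\in I$. The method accepts certain claims.

An interval is *certified* if it contains disjoint intervals $I_1,I,I_2$, in this order, with accepted low claims $(I_1,a_1)$ and $(I_2,a_2)$ and an accepted high claim $(I,a)$ such that $a\ge\max(a_1,a_2)$. If the three claims are true then the interval contains a peak. We let $\hat k$ be the largest number of disjoint certified intervals.

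Claims are tested by betting. For $0<\lambda\le1$ put

$$\varphi_\lambda(x)=\begin{cases}1+\lambda,&x>0\\1-\lambda,&x\le0\end{cases}\quad\text{for (M)},\qquad\quad \varphi_\lambda(x)=\frac{1+\max(\lambda x/v,-1/2)}{1+\lambda^2/2}\quad\text{for (V)}.$$

Both functions are non-negative and non-decreasing, and

$$\mathbf E(\varphi_\lambda(\pm\varepsilon_i)\mid\mathcal F_{i-1})\le1. \tag{4}$$

For (V) this follows from $\max(z,-1/2)\le z+z^2/2$. The evidence for the high claim $(I,a)$ is

$$W(I,a)=\sum_{j=0}^{L}\frac1{(j+1)(j+2)}\prod_{i\in I}\varphi_{2^{-j}}(y_i-a).$$

For a low claim we replace $y_i-a$ by $a-y_i$.

### 2.2 Scans and alarms

Claims are accepted in two ways.

*The scan.* Accept every high or low claim whose evidence is at least $n^3/\alpha$. This deals with broad features and with the flanks of narrow peaks.

*The alarms.* Put $b=L^{1/6}$. Write $\bar y(s,t]$ for the mean of $y_{s+1},\dots,y_t$ and set

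$$T(s,u)=\sqrt u\,\big(\bar y(s-u,s]-\bar y(s-u-uL,s-u]\big).$$

We call the first interval the *window* and the second the *baseline*. Start with $r=0$ and $F=0$ and repeat the following steps.

1. Find the first time $s$ at which
$$T(s,u)>\sqrt{2\log(n/u)}+2b^2 \tag{5}$$
for some integer $1\le u\le U$ with $u(L+1)\le s-r$. Take the smallest such $u$. Stop if there is no such $s<n$.
2. Form the high claim $(I,a)$ with
$$I=(s,\min(s+uL,n)],\qquad a=\bar y(s-u-uL,s-u]+b/\sqrt u.$$
3. Accept it if $W((s,t],a)\ge2(F+1)(F+2)/\alpha$ for some $t\in I$. Otherwise increase $F$ by one.
4. Put $r=s+uL$ and return to step 1.

The threshold in (5) is calculated for standard Gaussian noise, but it only decides where to bet. The evidence required in step 3 depends on the number $F$ of failed alarms and not on $n$.

**Theorem 2.1** *Let $n\ge3$, let $f$ be arbitrary and let the errors belong to the class, (M) or (V), for which the bets were chosen. With probability at least $1-\alpha$ all accepted claims are true. In that case every certified interval contains a peak and $\hat k\le k(f)$.*

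### 2.3 Behaviour on Gaussian test beds

**Theorem 2.2** *For each $\delta\in(0,1]$ there is a constant $C_\delta$ with the following property. Consider a sequence of test beds (2) where*

- *$h_l\sqrt{w_l-1}\ge(1+\delta)\,\Theta(w_l,K)$ for all $l$,*
- *if the bets for (M) are used, also $w_l\ge C_\delta\log(2/\alpha)$ for all $l$.*

*Then with probability tending to one every padded box contains a certified interval and*

$$\hat k=k(f)=k_0+K.$$

The condition does not involve $v$, so a crude bound on the variance costs nothing to first order.

The reason for the result is as follows. An alarm comes late only if the first observations of the box are small. The bet then fails only if the remaining observations are small as well. The observation which sets off the alarm is the only one on which neither event places a restriction. For (V) this leads directly to (3).

For (M) the remaining observations are used only through their signs. The large deviation exponent of the signs is at least half that of the mean, and the proof shows that one half is enough.

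## 3 Low power peaks

### 3.1 The missing observation

Let $\mathcal B(K,w,h)$ be the set of test beds (2) with $g=0$ and at most $K$ boxes, all of width $w$ and height $h$. We say that $\hat k$ *fails* if

$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal B(K,w,h)}\mathbf P_f(\hat k\ge k(f))\le\alpha.$$

**Theorem 3.1** *Let $0<\delta<1/2$ and suppose that $K\to\infty$, $K\le(n/w)^{1-\delta}$, $1\le w\le U$ and $0<h\le n^{1/2-\delta}$.*

*(a) If $h\sqrt w\le(1-\delta)\Theta(w,K)$ then every bound which is honest for independent $N(0,1)$ errors fails.*

*(b) If $v>1$ and $h\sqrt{w-1}\le(1-\delta)\Theta(w,K)$ then every bound which is honest for (V) fails.*

*(c) If moreover $w$ is fixed and $\log K=o(\log n)$, then (b) holds even when honesty is required only for independent errors in (V).*

*(d) A bound which is honest for (M) satisfies $\mathbf P_f(\hat k\ge k(f))\le2^w\alpha$ for every non-zero $f\in\mathcal B(K,w,h)$.*

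Part (a) is the familiar Gaussian threshold, stated for the modality. Parts (b) and (c) show that one observation must be given up. Part (d) shows that a minimum width of order $\log(1/\alpha)$ cannot be avoided for (M).

### 3.2 Local rules

In the run method and in multiresolution methods, a stretch of data which forces a peak does so whatever the other observations may be. The alarm method does not have this property, and it could not have it.

Consider $N$ disjoint intervals of equal length, called *slots*. Suppose there is a set $\mathcal A$ such that $\hat k\ge1$ whenever the observations of some slot lie in $\mathcal A$. Let $\beta$ be the probability of $\mathcal A$ for a slot which carries standard Gaussian noise and a central box of width $w$ and height $h$. Put $c_\alpha=-\log(1-\alpha)$ and let $\Phi$ be the standard Gaussian distribution function.

**Proposition 3.2**

*(a) If $\hat k$ is honest for independent errors in (V) and $v>1$, then*
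$$\beta\le\frac{c_\alpha}N\Big(1+\frac{h^2}{v^2-1}\Big)^w.$$

*(b) If $\hat k$ is honest for independent errors in (M), then, with $q=\Phi(h)$,*
$$\beta\log(N/c_\alpha)\le w\big(q\log(2q)+(1-q)\log(2-2q)\big)+\log2.$$

Suppose that the slots are as long as a padded box and that $\beta\to1$. For fixed $w$, part (a) forces $h\ge n^{1/(2w)-o(1)}$. Part (b) forces $w\ge(1-o(1))\log_2N$. When $h\to0$ it also forces $h\sqrt w\ge(1-o(1))\sqrt{\pi\log N}$. For a single box Theorem 2.2 passes all three limits.

## 4 The leave-out method

### 4.1 Agreement between folds

For independent observations the selection need not proceed from left to right, and no observations need be withheld from the test.

**Theorem 4.1** *Suppose that*

- *independent observations are divided into $m\ge2$ fixed folds,*
- *each hypothesis $S$ in a countable family has a valid p-value $p_S$, which may use all the data,*
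- *$S_j$ is a hypothesis selected in any manner from the data outside fold $j$.*

*Then*
$$\mathbf P\big(S_1=\dots=S_m=S\text{ and }p_S\le\alpha^m\text{ for some true }S\big)\le\alpha.$$

The size of the family does not enter. If the selections agree, the effect of selection is paid for by taking the $m$th root of the p-value.

### 4.2 Arbitrary error distributions

Consider $N$ known slots, now of $w$ observations each. On the test bed, $f=h>0$ on at most $K\le N$ slots and $f=0$ elsewhere. The errors are independent with a common distribution $P$ of median zero. All these quantities, including $P$, may depend on $n$.

A procedure reports a set of slots. It *recovers* the boxes if it reports exactly the slots with $f=h$, with probability tending to one uniformly over the test beds. In this section it is *honest* if, for every $f$ and all independent errors of median zero, with probability at least $1-\alpha$ every reported slot contains an index with $f_i>0$. Put

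$$q=P(h+\varepsilon>0),\qquad D=-\tfrac12\log\big(4q(1-q)\big)\in[0,\infty].$$

The number $D$ is the exponent governing the failure of the sign test at a known position.

**Theorem 4.2** *Let $0<\delta<1$, $w\to\infty$ and $K\to\infty$.*

*(a) Suppose that some procedure, which may depend on $P$, $h$ and $K$, recovers the boxes from $\lfloor(1-\delta)w\rfloor$ observations of each slot. If $wD\ge(1+\delta)\log K$, it can be converted into an honest procedure which recovers the boxes.*

*(b) If $wD\le(1-\delta)\log K$ then no honest procedure recovers the boxes.*

The first hypothesis in (a) is clearly necessary when $\delta=0$. Up to a factor $1+O(\delta)$ in the width, the theorem therefore characterises honest recovery for every error distribution.

For example let $P$ be uniform on $[-1,1]$ and let $h\to0$, so that $D\sim h^2/2$. Reporting the slots with an observation above $1$ recovers the boxes once $wh/\log K\to\infty$. The honest threshold is therefore $h\sqrt w=\sqrt{2\log K}$, whatever the number of slots.

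## 5 Conclusion

The search for a peak and the proof that it exists need not be paid for under the same model. The search can use a working model. If that model is wrong, the procedure loses power but keeps its guarantee. If it is right, the guarantee costs very little: on the Gaussian test beds (2) and for the class (V), one observation per peak.

The guarantees hold for finite samples. The sensitivity results are first order asymptotics for separated rectangular peaks, and the choices of $b$ and $L$ were made for the proofs and not for use on data. We have not determined the best honest procedure when many peaks lie below the threshold.

## 6 Proofs

The letters $A$ and $c$ denote positive constants which do not depend on $n$ or on the box and which may change from line to line. From Section 6.2 onwards $n$ is taken to be sufficiently large.

### 6.1 Proof of Theorem 2.1

If the high claim $(I,a)$ is false then $y_i-a\le\varepsilon_i$ on $I$. Hence $W(I,a)$ is at most the same expression formed with the $\varepsilon_i$, and by (4) this has mean at most one. The bound does not depend on $a$, and low claims are similar. By Markov's inequality the scan accepts a false claim with probability at most

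$$n(n+1)\alpha/n^3\le\alpha/2. \tag{6}$$

The claim made at an alarm is determined at the time $s$ of the alarm. As $f$ is fixed, so is its truth. The time of the $j$th alarm with a false claim is therefore a stopping time. After it, $W((s,t],a)$ for $t\in I$ is a non-negative supermartingale which starts below one.

If this claim is the first false one to be accepted in step 3, then $F\ge j-1$ and the supermartingale reaches $2j(j+1)/\alpha$. By Ville's maximal inequality this has probability at most $\alpha/(2j(j+1))$. The sum over $j$ is $\alpha/2$. $\square$

### 6.2 Proof of Theorem 2.2

We use the inequalities

$$\log\varphi_\lambda(x)\ge\frac{\lambda x}v-\lambda^2\Big(\frac{x^2}{v^2}+\frac12\Big)\ \text{ for (V)},\qquad \log(1\pm\lambda)\ge\pm\lambda-\lambda^2\ \text{ for }\lambda\le\tfrac12, \tag{7}$$

and the standard bound $\mathbf P(\chi^2_j>2j+3t)\le e^{-t}$. Every weight in $W$ is at least $(L+2)^{-2}$.

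**Step 1: the noise and the scan.** For a Brownian motion $X$ on $[0,1]$, the supremum over $s<t$ of

$$\frac{|X(t)-X(s)|}{\sqrt{t-s}}-\sqrt{2\log\frac1{t-s}}$$

is almost surely finite (Dümbgen and Spokoiny, 2001, Theorem 2.1). As $b\to\infty$, with probability tending to one

$$\Big|\sum_{i\in I}\varepsilon_i\Big|\le\sqrt{|I|}\,\Big(\sqrt{2\log(n/|I|)}+b\Big)\quad\text{for all intervals }I. \tag{8}$$

Put $d_I=A_0\sqrt{L/|I|}$. If the constant $A_0$ is large enough, the following also holds with probability tending to one.

**(S)** For every $I$ with $|I|\ge bL$, the scan accepts the high claim $(I,\min_If-d_I)$ and the low claim $(I,\max_If+d_I)$.

By symmetry we consider only the high claim, for which $y_i-a\ge\varepsilon_i+d_I$. Choose $\lambda=2^{-j}$ between $\frac12\sqrt{L/|I|}$ and $\sqrt{L/|I|}$.

For (V), the $\chi^2$ bound gives $\sum_I(\varepsilon_i+d_I)^2\le5|I|$ for all such $I$, with probability tending to one. By (7) and (8) the logarithm of the product is then at least $(A_0-2)L/(2v)-6L$.

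For (M), Hoeffding's inequality shows that the signs of $\varepsilon_i+d_I$ sum to at least $(A_0/2-3)\sqrt{|I|L}$ for all such $I$, with probability tending to one. The logarithm of the product is then at least $(A_0/2-3)L/2-L$.

Both bounds exceed $4L$ for large $A_0$, which proves (S). From now on we assume (8) and (S).

Write $T^*(s,u)$ for the statistic $T$ applied to $\sum_lh_l\mathbf 1_{B_l}$. The background contributes at most $AU^{3/2}(L+1)/n\le1$ to $|T|$. By (8) the noise in the baseline contributes at most $2$. Hence

$$\Big|T(s,u)-T^*(s,u)-u^{-1/2}\sum_{s-u<i\le s}\varepsilon_i\Big|\le3. \tag{9}$$

By (8) and (9), the inequality (5) implies

$$T^*(s,u)\ge b^2. \tag{10}$$

**Step 2: the alarm in a box.** Number the boxes from left to right. We show by induction that each box causes exactly one alarm, that its claim is true and is accepted, and that the next value of $r$ lies in the padded box. Events of small probability will be excluded in Steps 3 and 4.

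Suppose this holds for the boxes before $B=B_l$. Then $F=0$ and $r$ lies to the left of $B^+$. Between $r$ and $B$ the box part of $f$ is non-increasing, since it consists at most of the end of the previous box. Thus $T^*\le0$ there, and by (10) there is no alarm before $B$.

Drop the index $l$ and number the observations of $B$ from $1$ to $w$. Put

$$w'=\min\big(w,\lceil b\rceil+\lceil32L/h^2\rceil\big),\qquad K'=\min(K,n/w),$$

$$H=h\sqrt{w'-1},\qquad\tau=\sqrt{2\log(n/w')},\qquad\kappa=\sqrt{2\log K'}.$$

We have $H\ge(1+\delta)(\tau+\kappa)$. This is the hypothesis if $w'=w$, and it follows from $H^2\ge32L$ otherwise. Consequently

$$w'\ge2,\qquad\kappa\le\tau\le H,\qquad\tau^2\ge\tfrac23\log n,\qquad H-\tau-\kappa\ge\delta H/2. \tag{11}$$

Also $\sum_l1/K_l'\le\sum_l(1/K+w_l/n)\le2$. We may therefore exclude, for each box, an event of probability at most $n^{-c}/K'$.

Let $x$ be the number of observations of $B$ which precede the first alarm in $B$. Put $x=w'-1$ if there is no alarm among the first $w'$ observations. For $1\le j\le x$ the scale $j$ is admissible at time $j$, and $T^*(j,j)=h\sqrt j$. There was no alarm at that time, so by (9)

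$$\sum_{i=1}^j(h+\varepsilon_i)\le\sqrt j\,\tau_j,\qquad\tau_j=\sqrt{2\log(n/j)}+3b^2,\qquad1\le j\le x. \tag{12}$$

Together with (8) this gives $h^2x\le9L$.

Suppose now that $x\le w'-2$, so that there is an alarm at $s=x+1$. Let $u$ be its scale. The previous box makes a non-positive contribution to $T^*$, so (10) gives $h\min(u,x+1)\ge b^2\sqrt u$. It follows that

$$b^4/h^2\le u\le18Lw/b^4. \tag{13}$$

To obtain the upper bound when $h^2\le9L$, use $u\le h^2(x+1)^2/b^4$ and $h^2(x+1)\le18L$. When $h^2>9L$, (8) and (9) show that (5) holds at the first observation with scale one, so $u=1$.

The lower bound in (13) gives $uL\ge\max(L,b^4L/h^2)\ge w'$. Hence the interval $I$ of the claim contains the indices $x+2,\dots,w'$.

Let $I_1$ and $I_2$ be the intervals of length $\lceil b\rceil uL$ immediately to the left and right of $B\cup I$. By the upper bound in (13), $I_1$, $I$, $I_2$ and the baseline all lie in $B^+$. Since $u,w\le U$, the background varies by at most $A(w+buL)/n\le1/\sqrt u$ over these intervals and $B$. The box raises the mean of the baseline by an amount between $0$ and $hx/(uL)\le9h/b^4$.

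Let $g_1$ be the value of $g$ at the first index of $B$. The level of the claim then satisfies

$$a\ge g_1+\frac{b-3}{\sqrt u},\qquad\quad a\le g_i+\frac{b+4}{\sqrt u}+\frac{9h}{b^4}\le g_i+\frac{2h}b\quad(i\in B). \tag{14}$$

By (S) the scan accepts low claims on $I_1$ and $I_2$ at levels at most $g_1+2/\sqrt u$, and this is less than $a$. The second part of (14) shows that the high claim is true. If it is accepted, then $B^+$ contains a certified interval and the induction continues.

It remains to prove that

$$x\le w'-2\quad\text{and}\quad W((x+1,w'],a)\ge4/\alpha. \tag{15}$$

**Step 3: proof of (15) for (V).** Outside an event of probability at most $n^{-c}/K'$ we have

$$\sum_{i\le w'}\varepsilon_i^2\le2w'+6L,\qquad\sum_{i\le w',\,i\ne j}\varepsilon_i\ge-\sqrt{w'-1}\,\Big(\kappa+\frac{\delta\tau}4\Big)\quad\text{for all }j\le w'. \tag{16}$$

The first inequality is the $\chi^2$ bound. If $w'\le L$, the second follows from the Gaussian tail bound and a union over $j$. If $w'>L$, then (8) gives $|\varepsilon_j|\le2\sqrt{w'-1}$, and it suffices to apply the tail bound to the full sum.

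Take $j=x+1$ in (16) and subtract (12). The sequence $\sqrt j\,\tau_j$ is increasing for $j\le U$, and $\tau_{w'-1}=\tau(1+o(1))$. Hence by (11)

$$\sum_{i=x+2}^{w'}(h+\varepsilon_i)\ge\sqrt{w'-1}\,\Big(H-\kappa-\frac{\delta\tau}4-\tau_{w'-1}\Big)\ge\frac{\delta hw'}{10}.$$

The sum is therefore not empty, so $x\le w'-2$.

Put $z_i=h(1-2/b)+\varepsilon_i$ and $\theta=\delta/12$. By (14) we have $y_i-a\ge z_i$. Summing over $x+2\le i\le w'$ and using $L\le Ah^2w'$ gives

$$\sum z_i\ge\theta hw',\qquad\sum z_i^2\le Aw'(1+h^2). \tag{17}$$

Suppose first that $h\ge1$. By (17) and the Cauchy–Schwarz inequality, at least $cw'$ of the $z_i$ are at least $\theta h/2$. With $\lambda=1$ the corresponding factors are at least $\theta h/(3v)$, and every factor is at least $1/3$. So there is a constant $h_0\ge2$ such that for $h>h_0$ the product is at least

$$3^{-w'}(\theta h/v)^{cw'}\ge h^{cw'/2}\ge(h^2w'/2)^{c/2}.$$

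This tends to infinity, and the weight of $\lambda=1$ is $1/2$.

If $h\le h_0$, choose $\lambda=2^{-j}$ within a factor two of a sufficiently small constant multiple of $h$. This is possible with $j\le L$ because $h\ge n^{-1/2}$. By (7) and (17) the logarithm of the product is at least $ch^2w'$, which is at least a constant multiple of $L$. In both cases (15) follows.

**Step 4: proof of (15) for (M).** Let $\xi_1,\dots,\xi_j$ be independent signs which equal $1$ with probability $q\in[1/2,1)$. Put $\mu=\frac12\log(q/(1-q))$. Markov's inequality for $\exp(-\mu\sum\xi_i)$ gives

$$\mathbf P\Big(\sum_{i\le j}\xi_i\le t\Big)\le e^{\mu t}\big(4q(1-q)\big)^{j/2}. \tag{18}$$

Let $\eta\in(0,1)$ be a small constant depending only on $\delta$. Take $\xi_i$ to be the sign of $(1-\eta)h+\varepsilon_i$, so that $q=\Phi((1-\eta)h)$. The square $[-z,z]^2$ contains the disc of radius $z$. Comparing their Gaussian measures gives $(2\Phi(z)-1)^2\ge1-e^{-z^2/2}$, and so

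$$4q(1-q)\le\exp\big(-(1-\eta)^2h^2/2\big). \tag{19}$$

Put $\bar h=\min(h,1)$ and $t=\eta\bar hw'$. As $\mu\le A\max(h,h^2)$, we have $\mu t\le A\eta H^2$ with an absolute constant $A$.

Let $d=\lceil w'/L\rceil$ and let $x_0$ be the largest multiple of $d$ not exceeding $x$. It takes at most $L$ values. We exclude the event that the inequality in (12) holds for $j=x_0$ and that

$$\sum_{i=x+2}^{w'}\xi_i\le t.$$

The first condition is void when $x_0=0$.

To bound the probability of this event, fix a value of $x_0$ and put $z=h\sqrt{x_0}\in[0,H]$. If $x_0>0$ then $x_0\ge w'/L$, so $\tau_{x_0}\le\tau(1+o(1))$. The first condition therefore has probability at most

$$\exp\big(-\tfrac12(z-\tau)_+^2+o(H^2)\big).$$

The index $x+1$ is a stopping time, so the later signs are independent of the past. Their number is at least $w'-1-x_0-w'/L$. By (18) and (19), the second condition has conditional probability at most

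$$\exp\big(-\tfrac14(H^2-z^2)+A\eta H^2+o(H^2)\big).$$

We claim that

$$\Psi(z)=(z-\tau)_+^2+\tfrac12(H^2-z^2)\ge\kappa^2+\delta^2H^2/12\qquad(0\le z\le H). \tag{20}$$

As $\Psi$ decreases on $[0,\tau]$, we may write $z=\tau+\zeta$ with $\zeta\ge0$. Put $\Delta=H-\tau-\kappa$, so that $\Delta\ge\delta H/2$. If $\zeta\le\kappa$ then, because $\kappa\le\tau$,

$$\Psi(z)-\kappa^2=(\kappa-\zeta)\Big(\tau-\frac{\kappa+\zeta}2\Big)+\frac{H^2-(\tau+\kappa)^2}2\ge\frac{\Delta^2}2.$$

If $\zeta>\kappa$ then

$$\Psi(z)-\kappa^2\ge(\zeta-\kappa)^2+\tfrac12\big(\Delta-(\zeta-\kappa)\big)^2\ge\frac{\Delta^2}3.$$

This proves (20). For small enough $\eta$, the excluded event thus has probability at most

$$L\exp(-\kappa^2/2-\delta^2H^2/48)\le n^{-c}/K'.$$

Outside it, (12) forces the sum of the signs to exceed $t>0$. In particular $x\le w'-2$. By (14) the sign of $y_i-a$ is at least $\xi_i$. Choose $\lambda=2^{-j}\in(\eta\bar h/4,\eta\bar h/2]$. By (7) the logarithm of the product is at least

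$$\lambda t-\lambda^2w'\ge\eta^2\bar h^2w'/8.$$

If $h\le1$ this is at least $cL$, and (15) follows. If $h>1$, the weight of $\lambda$ depends only on $\eta$, and $w'\ge\min(w,b)\ge C_\delta\log(2/\alpha)$. Then (15) follows for large enough $C_\delta$.

**Step 5: the count.** Near each of the $k_0$ maxima of $g$, choose a fixed point on either side at which $g$ is smaller. Apply (S) to intervals of length $\lceil\sqrt n\rceil$ around the three points. If the points are close enough to the maxima, this gives $k_0$ certified intervals which are disjoint from each other and from the padded boxes. Hence $\hat k\ge k_0+K$.

There is no further alarm after the one in the last box, so all claims made at alarms are true. By (6) the scan accepts a false claim with probability tending to zero. Thus $\hat k\le k(f)$ with probability tending to one.

Finally, take a sequence $i_0<j_1<i_1<\dots$ which attains $k(f)$. As $f$ is monotone on each box, a box contains at most one of the $j_l$. Delete each such $j_l$ together with the higher of its two neighbours in the sequence. Since $g\le f$, with equality outside the boxes, what remains is a sequence of the same kind for $g$. Therefore $k(f)\le k_0+K$. $\square$

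### 6.3 Proof of Theorem 3.1

**Proof of (a) and (b).** Divide the indices into $N=\lfloor n/(w(2L^2+1))\rfloor$ slots, each with room for one padded box. Let $P_0$ and $P_1$ be the Gaussian laws of the $w$ central observations of a slot without and with a box. All other observations are independent $N(0,1)$ throughout. Put

$$p=\frac K{2N},\qquad\tau=\sqrt{2\log(n/w)},\qquad\kappa=\sqrt{2\log K}.$$

We compare two experiments in which the slots are independent and each slot receives a label.

In the first experiment a slot has a box with probability $p$ and the noise is Gaussian. The label is $1$ if there is a box and $0$ otherwise.

The second experiment has boxes with the same probability, and they have label $1$. In addition some empty slots, the *fakes*, receive label $1$.

Suppose that the two joint laws of data and labels are at total variation distance $o(1)$. Suppose also that in the second experiment there is a fake with probability tending to one, and that given $f$ the errors belong to the class for which $\hat k$ is honest. If $J$ is the sum of the labels, then

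$$\mathbf P_{\rm first}(\hat k\ge k(f))=\mathbf P_{\rm first}(\hat k\ge J)\le\mathbf P_{\rm second}(\hat k>k(f))+o(1)\le\alpha+o(1).$$

There are at most $K$ boxes with probability tending to one, so $\hat k$ fails. For the total variation bound it suffices that the squared Hellinger distance for one slot is $o(1/N)$.

We now construct the fakes. Let $j=w$ in (a) and $j=w-1$ in (b). Let $Z$ be the sum of the first $j$ central observations divided by $\sqrt j$. Put

$$H=h\sqrt j,\qquad t=\min(H,(1-\delta)\tau),\qquad G=\{Z\le t\}.$$

If $j=0$ put $Z=0$, so that $G$ is the whole space. As $H-t\le(1-\delta)\kappa$,

$$n_1:=NpP_1(G)\ge\tfrac12K\,\Phi\big(-(1-\delta)\kappa\big)\to\infty.$$

Choose $\nu\to\infty$ with $\nu\le L$ and $\nu^2/n_1\to0$, and define

$$\gamma=\frac\nu N\,\frac{\mathbf 1_G\exp(HZ-H^2/2)}{P_1(G)}.$$

Its mean under $P_0$ is $\nu/N$. The bound $\Phi(-z)\ge ce^{-z^2/2}/(1+z)$ for $z\ge0$ gives

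$$\max\gamma\le A\nu(1+H)e^{t^2/2}/N\le n^{-c}.$$

If $j\ge1$ then $h^2\le AL$. If $j=0$ then $\gamma=\nu/N$ and $h^2\le n^{1-2\delta}$. In both cases

$$\nu(1+h^2)\max\gamma\to0. \tag{21}$$

In an empty slot, draw the first $j$ central observations from $N(0,1)$ and then declare the slot a fake with probability $\gamma$. In case (a) this completes the construction, and the errors are Gaussian.

In case (b), draw the last central observation from $N(h,1)$ for a fake and from $N(-\gamma h/(1-\gamma),1)$ otherwise. Given the earlier observations its law is

$$\gamma N(h,1)+(1-\gamma)N\Big(-\frac{\gamma h}{1-\gamma},1\Big). \tag{22}$$

This has mean zero and variance $1+\gamma h^2/(1-\gamma)$, which is at most $v^2$ by (21). So the errors belong to (V).

The number of fakes is binomial with mean $(1-p)\nu\to\infty$. On label $1$ the two experiments give the measures

$$pP_1\qquad\text{and}\qquad pP_1+(1-p)\frac\nu NP_1(\cdot\mid G).$$

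Their squared Hellinger distance is at most $\nu^2/(Nn_1)=o(1/N)$. On label $0$ the measure $(1-p)P_0$ is multiplied by $1-\gamma$, and in case (b) its last coordinate is shifted by at most $2\gamma h$. The squared distance is at most

$$A(1+h^2)\int\gamma^2\,dP_0\le A(1+h^2)\frac\nu N\max\gamma,$$

which is $o(1/N)$ by (21). This proves (a) and (b).

**Proof of (c).** For $w=1$ the errors constructed above are already independent. Let $w\ge2$, so that $h\sqrt{w-1}\le(1-\delta/2)\tau$. Choose $\nu\to\infty$ with $\nu\le L$ and $\nu^2/K\to0$. Put $\gamma=L^{-2}$ and $\rho=\nu/(N\gamma^w)$. Then $N\rho$ is at most a power of $L$.

Before the data are drawn, declare each empty slot *special* with probability $\rho$. The central observations of a special slot are independent with law (22). The slot is a fake if all $w$ of them come from the first component. Given the boxes and the special slots, the errors are independent and belong to (V).

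On label $1$ the measures are as before, with $G$ the whole space. On label $0$ the second experiment gives $1-p$ times

$$(1-\rho)P_0+\rho\sum_\mu c_\mu N(\mu,\mathrm{Id}),\qquad\sum_\mu c_\mu\le1.$$

Each vector $\mu$ has at most $w-1$ coordinates equal to $h$, and its other coordinates are $o(1)$. Hence $|\mu|\le(1-\delta/2)\tau+o(1)$.

Under $N(\mu,\mathrm{Id})$, the logarithm of its density with respect to $P_0$ has law $N(|\mu|^2/2,|\mu|^2)$. The density therefore exceeds $N^{1-\delta/2}$ with probability at most $n^{-c}$. Remove this part from each component. The mass removed, and hence the squared Hellinger distance caused by its removal, is at most $\rho n^{-c}=o(1/N)$. What remains is at squared distance at most $2\rho^2(1+N^{1-\delta/2})=o(1/N)$ from $P_0$. The argument above now applies.

**Proof of (d).** Remove one box from $f$, which lowers the modality by one. At its $w$ positions let the errors be independent, equal to $0$ with probability $1/2$ and drawn from $N(h,1)$ otherwise. These errors belong to (M). The law of the data is at least $2^{-w}\mathbf P_f$, so $2^{-w}\mathbf P_f(\hat k\ge k(f))\le\alpha$. $\square$

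### 6.4 Proof of Proposition 3.2

Take $f=0$ and let the slots be independent with a common law $Q$ whose errors belong to the class. Honesty gives $(1-Q(\mathcal A))^N\ge1-\alpha$, so $Q(\mathcal A)\le c_\alpha/N$. In both parts the errors outside the $w$ central positions are $N(0,1)$.

For (a), give the central errors the law (22) with $1/\gamma=1+h^2/(v^2-1)$. Their variance is $v^2$, and $Q(\mathcal A)\ge\gamma^w\beta$.

For (b), give them the law $N(h,1)$ reweighted so that each sign has probability $1/2$. The Kullback–Leibler divergence of the Gaussian slot with a box from $Q$ is

$$w\big(q\log(2q)+(1-q)\log(2-2q)\big).$$

By the data processing inequality it is at least $\beta\log(1/Q(\mathcal A))-\log2$. $\square$

### 6.5 Proof of Theorem 4.1

Finner's (1992) inequality is the following. Let $G_1,\dots,G_r$ be non-negative functions of independent random elements, and let $c_1,\dots,c_r$ be positive weights. Suppose that for each element, the weights of the functions which depend on it sum to at most one. Then

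$$\mathbf E\prod_iG_i^{c_i}\le\prod_i(\mathbf EG_i)^{c_i}.$$

Fix a true hypothesis $S$ and take the folds as the random elements. Apply the inequality to the indicators of the $m$ events $\{S_j=S\}$ and of $\{p_S\le\alpha^m\}$, each with weight $1/m$. At most $m$ of these depend on any one fold. Hence

$$\mathbf P(S_1=\dots=S_m=S,\ p_S\le\alpha^m)\le\alpha\prod_{j=1}^m\mathbf P(S_j=S)^{1/m}\le\frac\alpha m\sum_{j=1}^m\mathbf P(S_j=S).$$

Summing over the true $S$ proves the theorem. $\square$

### 6.6 Proof of Theorem 4.2

Let $\xi_i=1$ if $y_i>0$ and $\xi_i=-1$ otherwise, and write $\Xi$ for the sum of the $\xi_i$ over a slot. We have $q\ge1/2$. If $q<1$, define $\mu$ as in (18). Then $D=\log\cosh\mu$, so $\mu\le A(\sqrt D+D)$ and

$$\mu\sqrt w\le A\big(\sqrt{wD}+wD/\sqrt w\big). \tag{23}$$

**Proof of (a).** Divide each slot as evenly as possible among $m=\lceil2/\delta\rceil$ folds. At least $(1-\delta)w$ observations of each slot lie outside any fold. Let $S_j$ be the set reported by the given procedure from the data outside fold $j$.

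For a non-empty set $S$ of slots, consider the hypothesis that $f\le0$ throughout some slot of $S$. By Hoeffding's inequality, the maximum of $\exp(-\Xi_+^2/(2w))$ over the slots of $S$ is a valid p-value $p_S$.

Report $S$ if $S_1=\dots=S_m=S$ is non-empty and $p_S\le\alpha^m$. Otherwise report the empty set. This procedure is honest by Theorem 4.1.

On the test bed, all the $S_j$ equal the set of boxes with probability tending to one. It remains to show that every box has $\Xi\ge t:=\sqrt{2mw\log(1/\alpha)}$. This is clear if $q=1$. Otherwise $wD\to\infty$, and (23) gives $\mu t=o(wD)$. By (18), the probability that some box has $\Xi<t$ is at most

$$K\exp\big(-(1-o(1))wD\big)\to0.$$

**Proof of (b).** Here $q<1$. Let $P_1$ be the law of a slot with a box. Obtain $Q$ from $P_1$ by reweighting each observation so that it is positive with probability $1/2$. Under $Q$ the observations are independent with median zero, and

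$$\Lambda=\frac{dQ}{dP_1}=\exp(wD-\mu\Xi).$$

Under $Q$ we have $\Xi=O_{\mathbf P}(\sqrt w)$, and (23) gives $\mu\sqrt w=o(\log K)$. Hence $Q(\Lambda\le K^{1-\delta/2})\to1$.

Fix $K$ slots with boxes. Choose one of them uniformly at random, put $f=0$ there and give it the law $Q$. The likelihood ratio of this mixture with respect to the test bed with all $K$ boxes is $K^{-1}\sum_l\Lambda_l$.

Under $P_1$ the variable $\Lambda\mathbf 1\{\Lambda\le K^{1-\delta/2}\}$ has mean tending to one and variance at most $K^{1-\delta/2}$. The remaining part of $\Lambda$ has mean tending to zero. The likelihood ratio therefore tends to one in mean, so the two laws are at total variation distance $o(1)$.

A procedure which recovers the boxes thus reports all $K$ slots under the mixture with probability tending to one. On one of them $f=0$, so the procedure is not honest. $\square$
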